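# Detection and localization of faint edges from indirect observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image is the sum of a small jump across an unknown hypersurface of Hölder smoothness $\gamma$ and an unknown background from a Sobolev ball. It is observed through a smoothing operator in white noise. We determine the smallest detectable jump, up to constant factors, in every dimension $d\ge2$ and for every $\gamma>1$. The answer changes form at $\gamma=2-2/d$. A smoother edge can be located to polynomial accuracy as soon as it can be detected, and adaptation to the background is free. A rougher edge becomes detectable at a contrast polynomially below the entropy bound for matched filtering, and it comes into focus gradually. For such edges we find the contrast required at each resolution and the exact price of adaptation. At the critical smoothness the detection threshold contains a negative power of the logarithm. The results cover deconvolution and tomography.

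*MSC:* 62G10; 62G05; 62G20

*Keywords:* Edge detection; Change-point; Inverse problems; Minimax testing; Adaptation

## 1. Introduction

Let $d\ge2$, $D=d-1$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Suppose that we observe

$$y_k=f_k+\varepsilon\sigma_k\xi_k,\quad k\in\mathbb Z^d,\qquad f=a\mathbf 1_G+q. \tag{1}$$

Here $f_k$ and $\xi_k$ are the Fourier coefficients of $f$ and of a real standard white noise on $\mathbb T^d$. The contrast $a\in\mathbb R$, the set $G$ and the background $q$ are unknown. We ask how large $|a|$ must be for the edge $\Gamma=\partial G$ to be detected, and for it to be located.

Write $\langle k\rangle=(1+|k|^2)^{1/2}$ and $\|q\|_s^2=\sum\langle k\rangle^{2s}|q_k|^2$. The background lies in

$$\mathcal Q_s(L)=\{q:\|q\|_s\le L\},\qquad s>1/2 .$$

The set $G$ lies in the class $\mathcal G_\gamma(M)$, $\gamma>1$, of sets $\{\Phi>0\}$ such that

$$\|\Phi\|_{C^\gamma}\le M,\qquad |\Phi|+|\nabla\Phi|\ge1,\qquad \Gamma=\{\Phi=0\}\ne\emptyset .$$

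For integer $\gamma$ we read $C^\gamma$ as $C^{\gamma-1,1}$. We assume $M\ge M_0(d,\gamma)$. The topology of $G$ is arbitrary, and $|\Gamma|$ denotes surface area.

**Assumption (A).** *The numbers $\sigma_k=\sigma_{-k}$ are known, and $\underline\sigma\langle k\rangle^\alpha\le\sigma_k\le\bar\sigma\langle k\rangle^\alpha$ for some $\alpha\ge0$ and $\bar\sigma\ge\underline\sigma>0$.*

Direct observations correspond to $\alpha=0$. Two standard inverse problems are also covered.

*Blurred images*

Let $dY=(K*f)\,dx+\varepsilon\,dW$, where $|K_k|\asymp\langle k\rangle^{-\alpha}$. Dividing the Fourier coefficients of the data by $K_k$ gives (1).

*Tomography*

Let $f$ be supported in a ball, and let its Radon transform be observed in white noise. This problem behaves as (1) with $\alpha=D/2$; see Corollary 1.

For a single change-point on the circle, Goldenshluger, Juditsky, Tsybakov and Zeevi [10, 11] found the critical amplitude below which consistent estimation fails. In our notation it is

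$$L\big(\varepsilon\sqrt{\ln\varepsilon^{-1}}/L\big)^{(2s-1)/(2s+2\alpha)} .$$

They showed in [11] that this boundary of the zone of estimation can be reached without knowing $s$ and $L$. The logarithm pays for the search over a scalar position. When $d\ge2$, the search is over an infinite-dimensional family of surfaces.

The classical minimax theory of edge estimation [8, 12, 16] keeps the contrast fixed. Ofir et al. [20] ask how faint an edge can be and still be detected, and derive approximate thresholds for matched filters. The closest minimax result known to us is due to Arias-Castro, Candès and Durand [1, Section 2.2]. They consider thin bands around smooth curves and surfaces, observed directly and without background. For curves of smoothness at least 2 they prove that scanning is optimal within a factor $(\log)^{3/2}$. They note that they do not know how to extend their lower bound to surfaces. Related problems are studied for point clouds in [3] and for lattice paths in [2, 9].

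We obtain the threshold for edges in all dimensions, with no logarithmic loss. The main new tool is an exponential bound for the overlap of two random hypersurfaces (Lemma 2). The use of unpredictable random objects in a second moment argument follows [2], and one step of the lemma adapts Berman's local nondeterminism [6]. Our test at the critical smoothness is inspired by the polynomial statistics of [5, 9]. Section 2 contains the statements and the Appendix contains the proofs.

## 2. Main results

Put

$$\gamma_*=2-\frac2d,\qquad \nu=\min\Big\{\frac D\gamma,\frac d2\Big\},\qquad \varkappa=\frac D\gamma-\nu,\qquad \varphi(\varepsilon)=L\Big(\frac\varepsilon L\Big)^{(2s-1)/(2s+2\alpha+\nu)} .$$

Thus $\varkappa>0$ if and only if $\gamma<\gamma_*$. All statements are for sufficiently small $\varepsilon$, and procedures may be randomized. Positive constants $c,C$ may depend on the fixed parameters of the problem, but not on $\varepsilon$, $L$, $f$ or the resolution $r$ introduced below.

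### 2.1. *The critical contrast*

The exponent $\nu$ has a simple explanation. The background can cancel the jump at all frequencies below $N$, where $a^2N^{2s-1}\asymp L^2$. What remains has squared signal-to-noise ratio $a^2N^{-1-2\alpha}/\varepsilon^2$. Matched filtering succeeds if this exceeds the entropy $N^{D/\gamma}$ of the edges. The chi-square test [13], which ignores the geometry, succeeds if it exceeds $N^{d/2}$. We show that the better of these two methods is optimal, except when they tie.

Let

$$R_\varepsilon(t)=\inf_\Psi\Big\{\sup_{a=0}P_f(\Psi=1)+\sup_{|a|\ge t}P_f(\Psi=0)\Big\},$$

where $\Psi$ is a test and the suprema also run over $q\in\mathcal Q_s(L)$ and $G\in\mathcal G_\gamma(M)$.

**Theorem 1.** *Let Assumption* (A) *hold, and put*

$$a_\varepsilon=\begin{cases}\varphi(\varepsilon),&\gamma\ne\gamma_*,\\ \varphi\big(\varepsilon(\ln\varepsilon^{-1})^{-1/4}\big),&\gamma=\gamma_*.\end{cases}$$

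*For every $\eta\in(0,1)$ there are $c,C$ such that $R_\varepsilon(Ca_\varepsilon)\le\eta$ and $R_\varepsilon(ca_\varepsilon)\ge1-\eta$.*

In the plane every $\gamma>1$ exceeds $\gamma_*$. In three dimensions the transition occurs at $\gamma=4/3$.

### 2.2. *Locating the edge*

Fix $p\in(0,1)$ and $A\ge A_0(d,\gamma,M)$. Call a set *$r$-thin* if it can be covered by $Ar^{-D}$ balls of radius $r$. Up to a constant, the edge itself needs this many. An estimator is a data-dependent closed set $\widehat T$. It *locates the edge at resolution $r$* on the event

$$\mathcal S(r)=\{\widehat T\text{ is }r\text{-thin and }|\Gamma\cap\widehat T|\ge p|\Gamma|\}.$$

Our upper bounds allow $p$ to be close to 1. Our lower bounds allow $p$ to be small and $A$ to be large.

By the implicit function theorem there are a constant $M_1$ and a grid of closed cubes $B$, both depending only on $d,\gamma,M$, with the following property. For each $G\in\mathcal G_\gamma(M)$ and each $B$, after permuting the coordinates and possibly reflecting the last one,

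$$G\cap 2B=\{(x,y)\in 2B:\ y>\theta_B(x)\},\qquad \|\theta_B\|_{C^\gamma}\le M_1. \tag{2}$$

Here $2B$ is the concentric cube of twice the side. The graph may leave $2B$ or miss it altogether.

A *template* $\tau$ of accuracy $\rho\le1$ assigns to every $B$ a choice of coordinates and a function $\vartheta_B$ from a minimal sup-norm $\rho$-net in the Hölder ball of radius $M_1$. By [15] there are at most $\exp(C\rho^{-D/\gamma})$ templates. The *tube* of $\tau$ is

$$T_\tau=\bigcup_B\{(x,y)\in B:\ |y-\vartheta_B(x)|\le\rho\}.$$

For $h\le\rho$, cut its part in each $B$ into *plates*

$$\{x\in\Delta,\ ih\le y-\vartheta_B(x)<(i+1)h\},\qquad i\in\mathbb Z,$$

where $\Delta$ runs over a grid of cubes of side $h\rho^{1/\gamma-1}$. Let $\mathcal V_\tau$ be spanned by the indicators of the plates and of the parts of each $B$ above and below the tube. Then

$$\dim\mathcal V_\tau\le C(\rho/h)^d\rho^{-D/\gamma}. \tag{3}$$

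Fix $\bar s\ge s$ and a nonzero radial $\psi\in C^\infty$, supported in the unit ball, whose moments vanish up to order $\lceil\bar s\rceil$. Put $\psi_N=N^d\psi(N\cdot)$. Let $Y$ be the distribution with Fourier coefficients $y_k$, and write $T^t$ for the closed $t$-neighborhood of a set $T$.

The inputs of the algorithm are a resolution $r$, a small constant $\delta$, and a finite set $\mathcal N$ of powers of 2, all at least $1/r$.

**Algorithm 1.**

1. *For $N\in\mathcal N$ take $h=\delta/N$. Take $\rho=1/N$ if $\gamma\ge\gamma_*$, and $\rho=r$ otherwise. For each template let $\Pi_\tau$ be the orthogonal projection in $L^2$ onto $\{\mathbf 1_{T_\tau^{1/N}}\cdot(\psi_N*v):v\in\mathcal V_\tau\}$.*

2. *With $E_0$ denoting expectation under $f=0$, compute*
$$\widehat{\mathcal E}_N(\tau)=\|\Pi_\tau(\psi_N*Y)\|^2-E_0\|\Pi_\tau(\psi_N*Y)\|^2,\qquad \widehat{\mathcal E}_N=\max_\tau\widehat{\mathcal E}_N(\tau).$$
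*Call $N$ significant if $\widehat{\mathcal E}_N\ge t_N/\delta$, where $t_N=C_\delta\,\varepsilon^2N^{2\alpha+\nu}r^{-\varkappa}$ and $C_\delta$ is chosen so that* (7) *holds.*

3. *Let $\widehat N$ be the largest significant $N$ and $\hat\tau$ a maximizing template. Return $\widehat T=T_{\hat\tau}^{2/\widehat N}$. If no $N$ is significant, return $\emptyset$.*

Put $r_\varepsilon=(\varepsilon/L)^{2/(2s+2\alpha+D/\gamma)}$.

**Theorem 2.** *Let Assumption* (A) *hold, $\gamma\ne\gamma_*$ and $r_\varepsilon\le r\le1$.*

(i) *Algorithm 1 with a suitable one-point set $\mathcal N$ satisfies $P_f(\mathcal S(r))\ge1-\exp(-r^{-D/\gamma})$ whenever $|a|\ge C\varphi(\varepsilon r^{-\varkappa/2})$.*

(ii) *If $|a|\le c\,\varphi(\varepsilon r^{-\varkappa/2})$, then for every estimator there are $G\in\mathcal G_\gamma(M)$ and $q\in\mathcal Q_s(L)$ such that $P_f(\mathcal S(r))\le Cr^{1/4}$.*

For $\gamma>\gamma_*$ the threshold does not depend on $r$. Multiplying the contrast by a constant turns an undetectable edge into one that can be located at the polynomial resolution $r_\varepsilon$.

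For $\gamma<\gamma_*$ there is an intermediate zone. In it the best resolution has the order

$$(a_\varepsilon/|a|)^{(4s+4\alpha+d)/((2s-1)\varkappa)},$$

which decreases from 1 to $r_\varepsilon$ as the contrast grows.

At $\gamma=\gamma_*$ the same proofs give (i) as stated and (ii) for $|a|\le ca_\varepsilon$. For localization at this single value of $\gamma$ we therefore leave a logarithmic gap. We do not study resolutions finer than $r_\varepsilon$, nor the cost of the search over templates.

### 2.3. *Adaptation to the background*

Now let $s$ and $L$ be unknown, while $\gamma$ and $M$ remain known. Put $\bar r=(\ln\ln\varepsilon^{-1})^{-\gamma/D}$.

**Theorem 3.** *Let Assumption* (A) *hold and $\gamma\ne\gamma_*$.*

(i) *Run Algorithm 1 at resolution $r\wedge\bar r$, with $\mathcal N$ the set of all powers of 2 in $[(r\wedge\bar r)^{-1},\varepsilon^{-2}]$. For every $s\in(1/2,\bar s]$, $L>0$ and $r\in[r_\varepsilon,1]$,*

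$$P_f(\mathcal S(r))\ge1-C/\ln\varepsilon^{-1}\quad\text{whenever}\quad |a|\ge C\varphi\big(\varepsilon(r\wedge\bar r)^{-\varkappa/2}\big).$$

(ii) *Let $\gamma<\gamma_*$, $1/2<s_0<s_1$, $L>0$ and $r\le1$. For every estimator there are $s\in[s_0,s_1]$, $q\in\mathcal Q_s(L)$ and $G\in\mathcal G_\gamma(M)$ such that $P_f(\mathcal S(r))\le Cr^{1/4}$ at the contrast $a=c\,\varphi(\varepsilon\bar r^{-\varkappa/2})$.*

Adaptation is thus free if $\gamma>\gamma_*$ or $r\le\bar r$. For a rough edge and a small fixed resolution, the exact price is the replacement of $\varepsilon$ by

$$\varepsilon(\ln\ln\varepsilon^{-1})^{(1-\gamma/\gamma_*)/2}.$$

This exponent is smaller than the exponent $1/4$ of ordinary adaptive testing [21], and it tends to zero at the transition.

**Corollary 1.** *Let $G$ and $q$ be supported in a given ball of radius $1/4$, and let the Radon transform of $f$ be observed in white noise of level $\varepsilon$. Then the bounds of Theorems 1–3 hold with $\alpha=D/2$.*

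For example, take planar tomography with edges of bounded curvature and $s=2$. The critical contrast is $\varepsilon^{6/11}$, and at a constant multiple of it the edge is located at resolution $\varepsilon^{4/11}$.

## Appendix

Define $N_r$ by the first of the following identities; the second then follows:

$$L^2N_r^{-2s}=\varepsilon^2N_r^{2\alpha+\nu}r^{-\varkappa},\qquad \varphi(\varepsilon r^{-\varkappa/2})=LN_r^{1/2-s}. \tag{4}$$

For $r\ge r_\varepsilon$ we have $N_r\ge N_{r_\varepsilon}=1/r_\varepsilon\ge1/r$.

### A.1. *Analysis of Algorithm* 1

Let $N_*$ be the least power of 2 with $N_*\ge N_r$.

**Lemma 1.** *Let $r\in[r_\varepsilon,1]$ and $N_*\in\mathcal N$. Let $\delta$ be small enough, and then $C_1$ large enough. With probability at least $1-|\mathcal N|\exp(-2r^{-D/\gamma})$ the following hold.*

(a) *If $a=0$, then $\widehat{\mathcal E}_{N_*}\le CL^2N_*^{-2s}$.*

(b) *If $|a|\ge C_1LN_r^{1/2-s}$, then $\widehat{\mathcal E}_{N_*}\ge ca^2/N_*$, and $\mathcal S(r')$ occurs for all $r'\in[r,1]$.*

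**Proof.** *Step 1. The filtered edge.* The function $g_N=\psi_N*\mathbf 1_G$ is bounded and vanishes outside $\Gamma^{1/N}$. After dilation by $N$ about $z\in\Gamma$, the set $G$ converges locally to a half-space, uniformly in $z$ and $G$. The convolution of $\psi$ with the indicator of a half-space is a nonzero continuous function of the normal coordinate, supported in $[-1,1]$. Hence, for large $N$, the integral of $g_N^2$ over the ball of radius $1/N$ about $z$ is at least $cN^{-d}$.

Integrate this bound over $z$ in a Borel set $\Gamma'\subset\Gamma$. Any ball of radius $1/N$ contains area at most $CN^{-D}$ of $\Gamma$, and $|\Gamma|\asymp1$. We obtain

$$\int_{(\Gamma')^{1/N}}g_N^2\ge c|\Gamma'|/N,\qquad \|g_N\|^2\asymp1/N. \tag{5}$$

*Step 2. Approximation.* Choose $\tau_0$ with the coordinates of (2) and with $\|\theta_B-\vartheta_B\|_\infty\le\rho$ for all $B$. The interpolation inequality $\|\nabla v\|_\infty\le C\|v\|_\infty^{1-1/\gamma}\|v\|_{C^\gamma}^{1/\gamma}$ shows that $\theta_B-\vartheta_B$ oscillates by at most $Ch$ over each $\Delta$. The plates meeting $\Gamma$ therefore have total volume at most $Ch$, and $\operatorname{dist}(\mathbf 1_G,\mathcal V_{\tau_0})^2\le Ch$. Since $\Gamma\subset T_{\tau_0}$, this gives the first of the bounds

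$$\|g_N-\Pi_{\tau_0}g_N\|^2\le C\delta/N,\qquad \|\psi_N*q\|^2\le CL^2N^{-2s}. \tag{6}$$

The second follows from $|\widehat\psi(\omega)|\le C|\omega|^s$.

*Step 3. The noise.* Put $\mathcal E_N(\tau)=\|\Pi_\tau(\psi_N*f)\|^2$ and $\mathcal E_N=\|\psi_N*f\|^2$. The covariance operator of $\psi_N*Y$ has norm at most $C\varepsilon^2N^{2\alpha}$.

By [17, Lemma 1], if $Z_i$ are independent standard normal variables and $v_i\ge0$, then $|\sum v_i(Z_i^2-1)|\le2|v|_2\sqrt x+2|v|_\infty x$ with probability at least $1-2e^{-x}$. Adding the Gaussian cross term, we have with probability at least $1-4e^{-x}$

$$|\widehat{\mathcal E}_N(\tau)-\mathcal E_N(\tau)|\le C\varepsilon N^\alpha\sqrt{x\mathcal E_N(\tau)}+C\varepsilon^2N^{2\alpha}\big(\sqrt{x\dim\mathcal V_\tau}+x\big).$$

Take $x=C\rho^{-D/\gamma}$ and use (3). Our choice of $\rho$ gives $\rho\le r$ and $(N\rho)^{d/2}\rho^{-D/\gamma}=N^\nu r^{-\varkappa}$. For a suitable $C_\delta$, a union bound shows that, with the stated probability,

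$$|\widehat{\mathcal E}_N(\tau)-\mathcal E_N(\tau)|\le\delta\mathcal E_N+t_N\quad\text{for all }N\in\mathcal N\text{ and all }\tau. \tag{7}$$

By (4), $t_{N_*}\le CC_\delta L^2N_*^{-2s}$. Together with (6), this proves (a).

*Step 4. The selected frequency.* In case (b), take $C_1$ so large that $\|\psi_N*q\|^2\le\delta a^2/N$ for all $N\ge N_*$. For these $N$, (5) and (6) give

$$\mathcal E_N\asymp a^2/N,\qquad \mathcal E_N(\tau_0)\ge(1-C\delta)\mathcal E_N .$$

After increasing $C_1$ we also have $t_{N_*}\le\delta\mathcal E_{N_*}/4$. Then (7) gives $\widehat{\mathcal E}_{N_*}\ge\mathcal E_{N_*}/4$. So $N_*$ is significant and $\widehat N\ge N_*$.

At $N=\widehat N$, significance and (7) give $t_N\le\delta(2\mathcal E_N+t_N)$, whence $t_N\le4\delta\mathcal E_N$. Applying (7) to $\hat\tau$ and $\tau_0$, we get $\mathcal E_N(\hat\tau)\ge(1-C\delta)\mathcal E_N$.

Functions in the range of $\Pi_{\hat\tau}$ vanish outside $T_{\hat\tau}^{1/N}$. The integral of $g_N^2$ outside this set is therefore at most $C\delta/N$. By (5), $|\Gamma\setminus\widehat T|\le C\delta\le(1-p)|\Gamma|$.

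Finally, $\widehat T$ lies within $3r$ of a bounded number of Lipschitz graphs. It is therefore $r'$-thin for $r\le r'\le1$. The choices of $\delta$ and $C_\delta$ depend on $\bar s$, but not on $s$ or $L$. □

### A.2. *The overlap of two random edges*

Write $k=(k',l)\in\mathbb Z^D\times\mathbb Z$. For the lower bounds we may replace $\sigma_k$ by the smaller number $\underline\sigma\max(1,|l|)^\alpha$, since (1) is recovered by adding independent noise.

Let $n=2^J$ and $N=n^\gamma$. Put $H=\gamma$ if $\gamma<2$, and otherwise fix $H\in(\gamma_*,2)$. Take a nonnegative $\phi\in C_c^\infty((-1,1)^D)$ with $\sum_{i\in\mathbb Z^D}\phi(\cdot-i)=1$. Define

$$U(x)=\sum_{j=0}^{J-1}2^{Hj}\sum_{i\in\mathbb Z^D}\big[\zeta_{ji}+\zeta'_{ji}\cdot(2^{-j}x-i)\big]\phi(2^{-j}x-i),\qquad \theta(x)=\tfrac14+\zeta_*+\frac{U(nx)}N .$$

The coefficients $(\zeta_{ji},\zeta'_{ji})\in\mathbb R\times\mathbb R^D$ are $2^{J-j}$-periodic in $i$. Apart from this, their coordinates and $\zeta_*$ are independent, with a common $C^\infty$ density supported in a small fixed interval around 0.

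Level $j$ contributes to $\theta$ bumps of width $\ell=2^{j-J}$ and height $O(2^{-(\gamma-H)j}\ell^\gamma)$. If $H<\gamma$, the $C^\gamma$ norms of the levels are summable. If $H=\gamma\in(1,2)$, we use $\sum_\ell\min(\ell^{\gamma-1},t\ell^{\gamma-2})\le Ct^{\gamma-1}$. In both cases we can arrange that $\|\theta-1/4\|_{C^\gamma}\le1/8$. Hence

$$G_\theta=\{(x,y):\sin2\pi(y-\theta(x))>0\}\in\mathcal G_\gamma(M).$$

Since $H<2$, every derivative of $U$ of order at least 2 is bounded uniformly in $J$.

We have $\mathbf 1_{G_\theta}=\frac12+\sum_{l\text{ odd}}(\pi\mathrm il)^{-1}e^{2\pi\mathrm il(y-\theta(x))}$. Let $\chi$ be smooth and even, equal to 0 on $[-1,1]$ and to 1 outside $(-2,2)$. Put

$$f_\theta=a\sum_{l\text{ odd}}\frac{\chi(l/N)}{\pi\mathrm il}e^{2\pi\mathrm il(y-\theta(x))},\qquad q_\theta=f_\theta-a\mathbf 1_{G_\theta}.$$

Derivatives of $\theta$ of order $i\ge1$ are $O(N^{i-1})$. For $0<|l|\le2N$, the chain rule and interpolation therefore bound $\|e^{2\pi\mathrm il(y-\theta(x))}\|_s$ by $C|l|^s$ if $s\le1$, and by $C|l|N^{s-1}$ if $s\ge1$. Terms with different $l$ are orthogonal, and $s>1/2$. Thus

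$$\|q_\theta\|_s\le C|a|N^{s-1/2}. \tag{8}$$

Let $f_{\theta'}$ be an independent signal of the same kind, with parameters $a'$, $J'$ and $N'=2^{\gamma J'}$. We take $J'=J$, except that $J'<J$ is also allowed when $\gamma<2$. Let $\Lambda_\theta=dP_{f_\theta}/dP_0$. By Parseval's identity, $E_0\Lambda_\theta\Lambda_{\theta'}=e^W$, where

$$W=\lambda I,\qquad \lambda=\frac{aa'N^{-1-2\alpha-D/\gamma}}{\pi^2\underline\sigma^2\varepsilon^2},\qquad I=\int_{[0,n]^D}F_0(u(x))\,dx. \tag{9}$$

Here $u(x)=N(\theta-\theta')(x/n)$, and for $i\ge0$

$$F_i(v)=\frac1N\sum_{l\text{ odd}}\beta_i(l/N)e^{2\pi\mathrm ilv/N},\qquad \beta_i(\omega)=\frac{\chi(\omega)\chi(\omega N/N')}{|\omega|^{2+2\alpha}(2\pi\mathrm i\omega)^i}.$$

The numerator of $\beta_i$ equals $\chi^2$ or $\chi$. All derivatives of $\beta_i$ are integrable, so its inverse Fourier transform decreases rapidly. Poisson summation gives

$$F_{i+1}'=F_i,\qquad |F_i(v)|\le C_i(1+|v|)^{-d}\quad\text{for }|v|\le N/4. \tag{10}$$

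We always have $|u|\le N/4$. Derivatives of $u$ of order $i\ge2$ are uniformly bounded, since the contribution of $\theta'$ is $O(2^{(J'-J)(i-\gamma)})$.

**Lemma 2.** *Let $t\ge0$ and $1/N\le r\le1$. Put $\mu=t(Nr)^\varkappa$ if $\gamma\ne\gamma_*$, and $\mu=t\sqrt J$ if $\gamma=\gamma_*$. If $\mu\le c$, then*

$$\ln Ee^{tI}\le C\mu\,r^{-D/\gamma}.$$

We use the bounded differences inequality [18]: if $V$ is a function of independent variables, and the $i$th variable can change $V$ by at most $c_i$, then $\ln Ee^{t(V-EV)}\le t^2\sum c_i^2/8$.

**Proof.** Condition throughout on $\theta'$ and $\zeta_*$. For $m\in\mathbb Z^D/n\mathbb Z^D$ put

$$X_m=(u(m),\nabla u(m))\in\mathbb R^d,\qquad w_m=(1+|X_m|)^{-d},\qquad I_{m,i}=\int\phi(x-m)F_i(u(x))\,dx .$$

Then $I=\sum_mI_{m,0}$. The sum $Z=\sum_mw_m^2$ is a smoothed count of the places where the two edges are tangent.

*Step 1. Only tangencies contribute.* We claim that

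$$|I_{m,i}|\le C_iw_m. \tag{11}$$

Let $g=|\nabla u(m)|$. If $|u(m)|\ge C(1+g)$ with $C$ large, then $|u|\ge|u(m)|/2$ on the support of $\phi(\cdot-m)$, and (10) applies. Otherwise it suffices to prove the bound $C_i(1+g)^{-d}$, which is trivial for bounded $g$.

For large $g$, let $\partial$ denote differentiation in the direction of $\nabla u(m)$. On the support, $\partial u\ge g/2$, and $1/\partial u$ and all its derivatives are $O(1/g)$. Integrating by parts $d$ times with $F_i(u)=\partial[F_{i+1}(u)]/\partial u$ proves (11).

*Step 2. Cancellation.* Let $\mathcal F_j$ be generated by the coefficients of levels at least $j$, so that $\mathcal F_J$ is trivial. Let $\underline w_{jm}$ be the infimum of $w_m$ over the coefficients of levels at most $j$. These coefficients move $X_m$ by at most $C2^{Hj}$. Hence

$$\underline w_{jm}\le w_m\le C2^{dHj}\underline w_{jm}.$$

Let $j\ge1$. Only a bounded number of bumps of level $j-1$ meet the support of $\phi(\cdot-m)$. Adding $z$ to each of their coefficients $\zeta_{j-1,i}$ adds the constant $2^{H(j-1)}z$ to $u$ on this support. Therefore $I_{m,0}$ equals $2^{-2dH(j-1)}$ times the derivative of order $2d$ of $I_{m,2d}$ in this direction of the coefficient space.

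Integrate by parts against the smooth density of these coefficients, and use (11). This gives

$$|E[I_{m,0}\mid\mathcal F_j]|\le C2^{-2dHj}2^{dHj}\underline w_{jm}\le C2^{-dj}\underline w_{jm}. \tag{12}$$

For $j=0$, (12) follows directly from (11). For $j=J$ it gives $|EI|\le C$.

Given $\mathcal F_{j+1}$, the variable $E[I\mid\mathcal F_j]$ is a function of the independent vectors $(\zeta_{ji},\zeta'_{ji})$. Each vector affects at most $C2^{Dj}$ of the terms in (12), and each term is affected by at most $C$ vectors. By the Cauchy–Schwarz inequality there are $\mathcal F_{j+1}$-measurable bounds $c_{ji}$ on the differences such that

$$\sum_ic_{ji}^2\le C2^{(D-2d)j}\sum_m\underline w_{jm}^2\le C2^{-j}Z .$$

Applying the bounded differences inequality level by level, we get

$$E\exp\Big\{2t(I-EI)-\frac{t^2}2\sum_{j,i}c_{ji}^2\Big\}\le1 .$$

A further use of the Cauchy–Schwarz inequality yields

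$$Ee^{tI}\le e^{Ct}\big(Ee^{Ct^2Z}\big)^{1/2}. \tag{13}$$

*Step 3. Counting tangencies.* Put $Q=H+D(H-1)=dH-D$. Let $K$ be a set of lattice points, and let $\ell(m,K)$ be the periodic sup-norm distance from $m$ to $K$, with $\ell(m,\emptyset)=n$. We claim that

$$E[w_m^2\mid X_{m'},\,m'\in K]\le C(1+\ell(m,K))^{-Q}. \tag{14}$$

We may assume $\ell(m,K)\ge2$. Take the largest $j$ with $2^{j+1}\le\ell(m,K)$, and choose $i$ with $\phi(2^{-j}m-i)\ge2^{-D}$. The support of this bump misses $K$. Given all other coefficients, $X_m$ is an affine function of $(\zeta_{ji},\zeta'_{ji})$ with determinant $2^{Qj}\phi(2^{-j}m-i)^d$. Its conditional density is thus at most $C2^{-Qj}$. Since $(1+|X|)^{-2d}$ is integrable on $\mathbb R^d$, (14) follows.

For $1\le R\le n$ put $S=\sum_{|m|_\infty\le R}(1+|m|_\infty)^{-Q}$. Then

$$\sum_m(1+\ell(m,K))^{-Q}\le|K|S+n^DR^{-Q}.$$

Expanding $Z^k$ and applying (14) to one factor at a time, we obtain

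$$EZ^k\le C^k\prod_{i=0}^{k-1}(iS+n^DR^{-Q}).$$

The binomial series now gives $Ee^{vZ}\le(1-CvS)^{-n^DR^{-Q}/S}$ for $0\le CvS<1$. By (13),

$$\ln Ee^{tI}\le Ct+Ct^2n^DR^{-Q}\qquad\text{if }t^2S\le c. \tag{15}$$

*Step 4. The three cases.* If $\gamma>\gamma_*$, then $Q>D$; take $R=n$, so that $S\le C$. If $\gamma=\gamma_*$, then $Q=D$; take $R=n$, so that $S\le CJ$. If $\gamma<\gamma_*$, then $D-Q=2\gamma\varkappa$; take $R=(Nr)^{1/\gamma}$, so that

$$S\le C(Nr)^{2\varkappa},\qquad n^DR^{-Q}=(Nr)^{2\varkappa}r^{-D/\gamma}.$$

In each case (15) gives the lemma. □

### A.3. *Proof of Theorem* 1

Define $N_0$ by $a_\varepsilon=LN_0^{1/2-s}$.

*Lower bound.* In Section A.2 choose $N\asymp N_0$ and $a=a'=c_1a_\varepsilon$. For small $c_1$, (8) gives $q_\theta\in\mathcal Q_s(L)$. By (9), $\lambda\le Cc_1^2N^{-\varkappa}$ if $\gamma\ne\gamma_*$, and $\lambda\le Cc_1^2J^{-1/2}$ if $\gamma=\gamma_*$.

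The chi-square divergence of the mixture of the laws $P_{f_\theta}$ from $P_0$ equals $Ee^W-1$. By Lemma 2 with $r=1$, it is at most $e^{Cc_1^2}-1$. For small $c_1$ the total variation distance is therefore at most $\eta$.

*Upper bound for $\gamma\ne\gamma_*$.* Apply Lemma 1 with $\mathcal N=\{N_*\}$ and a fixed $r$ such that $\exp(-2r^{-D/\gamma})\le\eta/2$. Reject when the bound in (a) is exceeded. By (b), this detects every $|a|\ge Ca_\varepsilon$.

*Upper bound for $\gamma=\gamma_*$.* Now $1<\gamma<2$ and $d\gamma=2D$. Let $|a|\ge C_1a_\varepsilon$ under the alternative. Fix a small constant $\varsigma$, and choose $n=2^J$ so that $N=\varsigma n^\gamma\asymp N_0$. Then

$$L^2N^{-2s}\asymp\varepsilon^2N^{2\alpha}n^DJ^{-1/2}. \tag{16}$$

We construct one test for each of the $d$ choices of the last coordinate, and reject if any of them rejects. Under the alternative it suffices to consider the choice made in (2) for some cube $B$ that meets $\Gamma$. Put $b=2^D$.

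*Step 1. A tree of tangent planes.* For $0\le j\le J$, a node of level $j$ is a pair $(\Delta,\pi)$. Here $\Delta\subset[0,1)^D$ is a dyadic cube of side $\ell_j=2^{j-J}$ with center $x_\Delta$, and $\pi$ is an affine function with

$$\pi(x_\Delta)\in\ell_j^\gamma\mathbb Z,\qquad \nabla\pi\in\ell_j^{\gamma-1}\mathbb Z^D .$$

Its parent is obtained by passing to the parent cube and rounding the value and the slope. The *leaves* are the nodes of level 0 whose value and slope are bounded by a large fixed constant. There are at most $Cn^{2D}$ of them.

Summing the rounding errors shows that a leaf and its ancestor of level $j$ differ by $O(\ell_j^{\gamma-1})$ in slope, and by $O(\ell_j^\gamma)$ on the cube of the ancestor. A node of level $j$ therefore has at most $C2^{j(D+\gamma+D(\gamma-1))}=Cb^{2j}$ leaves below it.

Over at least $cn^D$ cubes of level 0, the graph in (2) stays inside $2B$ at a fixed distance from its boundary. For each such cube, round the tangent plane at the center to obtain an *edge leaf*. By the Hölder condition, the edge leaves over any one cube of level $j$ have at most $C$ ancestors of level $j$. Also, a node of level $j$ has at most $b^j$ edge leaves below it.

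*Step 2. Reduction to a Gaussian vector.* Fix an integer $k_0>\max(s,d)$. Let $h$ be the derivative of order $2k_0$ of a smooth compactly supported function, chosen so that $\int_0^\infty h\ne0$. Let $\phi_0\ge0$ be a nonzero smooth function supported in $(-1/2,1/2)^D$. To a leaf $v=(\Delta,\pi)$ attach the periodization of

$$e_v(x,y)=(n^DN)^{1/2}\phi_0(n(x-x_\Delta))\,h(N(y-\pi(x))).$$

We claim that

$$\Big\|\sum c_ve_v\Big\|_t^2\le C_tN^{2t}\sum c_v^2,\qquad t\ge-k_0. \tag{17}$$

For $t=0$ it suffices to argue before periodization, because all supports lie in a fixed bounded set. Different cubes give disjoint supports. Over one cube, the inner products of a given $e_v$ with the others are

$$\int\phi_0^2(x)\tilde h(z+z'\cdot x)\,dx,$$

where $\tilde h$ is the autocorrelation of $h$ and $(z,z')$ runs through distinct points of $\varsigma\mathbb Z^d$. This integral vanishes unless $|z|\le C(1+|z'|)$, and integration by parts bounds it by $C(1+|z'|)^{-d-1}$. So the Gram matrix has bounded absolute row sums, which proves the case $t=0$.

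A derivative of $e_v$ of order $i$ is $N^i$ times a bounded combination of functions of the same form. This gives (17) for positive integers $t$. Likewise $e_v=N^{-k_0}\partial_y^{k_0}\tilde e_v$, where the argument for $t=0$ applies to $\tilde e_v$. This gives $t=-k_0$, and interpolation gives the remaining values.

By (17) with $t=\alpha$, the vector $(\langle Y,e_v\rangle)_v$ has covariance at most $C\varepsilon^2N^{2\alpha}\,\mathrm{Id}$. By rescaling, and adding and subtracting independent Gaussian noise, we can produce two independent vectors

$$Y',Y''\sim\mathcal N(\mathbf m,\mathrm{Id}),\qquad \mathbf m_v=c\langle f,e_v\rangle/(\varepsilon N^\alpha).$$

By (17) with $t=-s$ and duality, $\sum\langle q,e_v\rangle^2\le CL^2N^{-2s}$. In view of (16),

$$|\mathbf m|^2\le C_2n^DJ^{-1/2}\quad\text{if }a=0. \tag{18}$$

For an edge leaf, the graph is within $C\varsigma/N$ of $\pi$ over $\Delta$. Hence $|\langle\mathbf 1_G,e_v\rangle|\ge c(n^DN)^{-1/2}$ for small $\varsigma$. The background can cancel half of $a\langle\mathbf 1_G,e_v\rangle$ at no more than $Cn^D/C_1^2$ edge leaves. For large $C_1$ there is therefore, under the alternative, a set $\mathcal L$ of edge leaves with

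$$|\mathcal L|\ge cn^D,\qquad \mathbf m_v^2\ge\lambda_0:=cC_1^2J^{-1/2}\quad(v\in\mathcal L). \tag{19}$$

*Step 3. A polynomial for each block.* A *block* is the set of leaves below a node of level $j_0=\lfloor J/4\rfloor$. Call it *rich* if it contains at least $c_2b^{j_0}$ elements of $\mathcal L$. Since $\mathcal L$ meets at most $Cn^Db^{-j_0}$ blocks, the rich blocks contain at least half of $\mathcal L$ when $c_2$ is small.

Fix a block, and let $j(v,v')$ be the level of the lowest common ancestor of two of its leaves. Put $k=\lfloor c_3\ln J\rfloor$, with $c_3\le1/5$ small. A chain $(v_1,\dots,v_k)$ of leaves has *levels* $j_i=j(v_i,v_{i+1})$ and *weight* $\prod_i b^{-j_i}$. Call it *proper* if its levels are distinct and nonzero.

The leaves of a proper chain are distinct, because $j(\cdot,\cdot)$ is an ultrametric. The highest level splits a proper chain into two consecutive parts, and the unordered pair of these parts, as sets, is determined by the set of leaves. By induction, a set of $k$ leaves has at most $2^{k-1}$ proper orderings. Define

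$$\mathcal P(y)=\sum_{\text{proper chains}}\ \prod_{i<k}b^{-j_i}\prod_{i\le k}(y_{v_i}^2-1).$$

Under $\mathcal N(0,\mathrm{Id})$, products over different sets of leaves are orthogonal. Moreover $\sum_{v'}b^{-2j(v,v')}\le Cj_0$ by Step 1. Therefore

$$E_0\mathcal P^2\le\Sigma^2:=C^kb^{2j_0}j_0^{k-1}.$$

Now suppose that the block is rich, and let $\mathcal L'$ be its part of $\mathcal L$. Consider the matrix $K=(b^{-j(v,v')})$ on $\mathcal L'$. It is a combination of the positive semidefinite matrices $K_j=(\mathbf 1\{j(v,v')\le j\})$, $0\le j\le j_0$, with coefficients at least $b^{-j}/2$.

The set $\mathcal L'$ has at most $Cb^{j_0-j}$ ancestors of level $j$. The Cauchy–Schwarz inequality thus gives $\langle\mathbf 1,K_j\mathbf 1\rangle\ge cb^j|\mathcal L'|$, and so $\langle\mathbf 1,K\mathbf 1\rangle\ge cj_0|\mathcal L'|$. By the spectral theorem and Jensen's inequality, the chains in $\mathcal L'$ have total weight

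$$\langle\mathbf 1,K^{k-1}\mathbf 1\rangle\ge(cj_0)^{k-1}|\mathcal L'| .$$

By the last sentence of Step 1, those with a prescribed sequence of levels have total weight at most $|\mathcal L'|$. The improper chains thus contribute at most $k^2(j_0+1)^{k-2}|\mathcal L'|$. For small $c_3$, chosen independently of $C_1$, this is less than half of the total.

Every term of $\mathcal P$ has nonnegative expectation under $\mathcal N(\mathbf m/2,\mathrm{Id})$. Using (19), we conclude that

$$E_{\mathbf m/2}\mathcal P\ge(c\lambda_0\sqrt{j_0})^kj_0^{-1/2}\,\Sigma\ge2J^4\Sigma \tag{20}$$

if $C_1$ is large enough.

*Step 4. Selecting blocks.* We use two Gaussian inequalities. A polynomial $\mathcal P$ of degree $2k$ satisfies $E\mathcal P^4\le81^k(E\mathcal P^2)^2$ [14, Chapter 5]. If $\xi,\xi'$ are independent standard Gaussian vectors, reverse hypercontractivity [7] gives, for all Borel sets $\mathcal A,\mathcal B$,

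$$P\big(\xi\in\mathcal B,\ \tfrac12\xi+\tfrac{\sqrt3}2\xi'\in\mathcal A\big)\ge P(\xi\in\mathcal B)^2P(\xi\in\mathcal A)^2. \tag{21}$$

Let $\mathcal A=\{|\mathcal P|\ge J^4\Sigma\}$. Under mean zero it has probability at most $J^{-8}$. For a rich block under mean $\mathbf m/2$, (20) and the Paley–Zygmund inequality for $\mathcal P^2$ show that it has probability at least $\frac9{16}81^{-k}\ge1/J$.

*Select* a block if

$$P\big(\tfrac12Y'+\tfrac{\sqrt3}2\xi'\in\mathcal A\mid Y'\big)\ge J^{-3}.$$

If a rich block is missed with probability $z$, then (21), after centering, gives $J^{-3}z\ge z^2J^{-2}$. Hence $z\le1/J$.

By Markov's inequality, a block with mean zero is selected with probability at most $J^{-5}$. Applying the Cauchy–Schwarz inequality to the likelihood ratio, we see that a block whose mean has norm at most 1 is selected with probability at most $(eJ^{-5})^{1/2}\le J^{-2}$.

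*Step 5. The test.* Let $\widehat V$ be the union of the selected blocks, and put $S(V)=\sum_{v\in V}((Y_v'')^2-1)$. Reject if $S(\text{all leaves})\ge n^{9D/8}$, or if

$$|\widehat V|\le n^{2D}J^{-3/2}\quad\text{and}\quad S(\widehat V)\ge2C_2n^DJ^{-1/2}.$$

Given $Y'$, the variable $S(V)$ has mean $\sum_V\mathbf m_v^2$ and variance $2|V|+4\sum_V\mathbf m_v^2$. By (18) and Chebyshev's inequality, the probability of rejection tends to zero uniformly under the null.

Under the alternative, if $|\mathbf m|^2\ge n^{5D/4}$, the first criterion rejects with probability tending to one. Otherwise at most $n^{5D/4}$ blocks have a mean of norm greater than 1. Each block has at most $Cn^{D/2}$ leaves, so

$$E|\widehat V|\le Cn^{2D}J^{-2}+Cn^{7D/4}.$$

By Markov's inequality, with probability tending to one, $|\widehat V|\le n^{2D}J^{-3/2}$ and $\widehat V$ contains at least a quarter of $\mathcal L$. By (19), the conditional mean of $S(\widehat V)$ is then at least $cC_1^2n^DJ^{-1/2}$. For large $C_1$, the second criterion rejects with probability tending to one. □

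### A.4. *Proof of Theorem* 2

Part (i) is Lemma 1(b) with $\mathcal N=\{N_*\}$. For (ii) we pass from a second moment bound to a lower bound for estimation, as is done in other models in [4].

**Lemma 3.** *Let the prior be any mixture of the priors of Section* A.2*, and let $\theta,\theta'$ be independent draws from it. There are $c_0,C_0,r_0$ such that, for $r\le r_0$, the Bayes probability of $\mathcal S(r)$ for any estimator is at most $C\big(Ee^{2W}P(\mathcal O)\big)^{1/4}$, where*

$$\mathcal O=\big\{\operatorname{mes}\{x:|\theta(x)-\theta'(x)|\le C_0r\}\ge c_0\big\}.$$

*Moreover, $P(\mathcal O)\le Cr$.*

**Proof.** Divide the torus into pixels of side $1/\lceil1/r\rceil$. On $\mathcal S(r)$, the set $\widehat T$ meets at most $Cr^{-D}$ pixels, and at least $cr^{-D}$ of these meet $\partial G_\theta$.

Fix the data and $\widehat T$. Let $\varpi$ be the prior multiplied by $\Lambda_\theta\mathbf 1_{\mathcal S(r)}$, and let $z$ be its total mass. Let $O(\theta,\theta')\le Cr^{-D}$ count the pixels that meet both edges. The Cauchy–Schwarz inequality over the pixels meeting $\widehat T$ gives

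$$\iint O\,d\varpi\,d\varpi\ge\frac{(cr^{-D}z)^2}{Cr^{-D}} .$$

Hence the pairs with $O\ge c'r^{-D}$ have $\varpi\otimes\varpi$-measure at least $c''z^2$. Such pairs belong to $\mathcal O$, because each edge consists of two Lipschitz graphs, one with heights in $[1/8,3/8]$ and one with heights in $[5/8,7/8]$.

The Bayes probability of $\mathcal S(r)$ equals $E_0z$, and

$$(E_0z)^2\le E_0z^2\le CE[e^W\mathbf 1_{\mathcal O}]\le C\big(Ee^{2W}P(\mathcal O)\big)^{1/2}.$$

The last assertion follows from Markov's inequality, since $\zeta_*$ has a bounded density. □

We may assume that $r$ is small. Take the least $N=2^{\gamma J}\ge N_r$, and let $|a|\le c_1LN_r^{1/2-s}$. By (8), the prior is admissible for small $c_1$. By (4) and (9), $\lambda\le Cc_1^2(Nr)^{-\varkappa}$.

If $\gamma>\gamma_*$, Lemma 2 with resolution 1 gives $Ee^{2W}\le C$. Lemma 3 then completes the proof.

If $\gamma<\gamma_*$, Lemma 2 gives $Ee^{2W}\le\exp(Cc_1^2r^{-D/\gamma})$, and we need a better bound on $P(\mathcal O)$. For a large constant $C_3$, choose a level $j$ with $2^{\gamma j}/N\asymp C_3r$. This is possible because $r\ge1/N$ and $r$ is small. Condition on everything except the coefficients $\zeta_{ji}$ of this level.

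At every $x$, the conditional density of $\theta(x)$ is at most $C/(C_3r)$. The measure in the definition of $\mathcal O$ thus has mean at most $C/C_3\le c_0/2$. It depends on $2^{D(J-j)}$ independent variables, each of which changes it by at most $C2^{-D(J-j)}$. The bounded differences inequality gives $P(\mathcal O)\le\exp(-cr^{-D/\gamma})$, with $c$ independent of $c_1$.

For small $c_1$, Lemma 3 now bounds the Bayes probability of success by $C\exp(-c'r^{-D/\gamma})\le C'r^{1/4}$. □

### A.5. *Proof of Theorem* 3

For (i), apply Lemma 1(b) at resolution $r\wedge\bar r$. For small $\varepsilon$ we have $\bar r\ge r_\varepsilon$ and $N_*\le\varepsilon^{-2}$, so $N_*\in\mathcal N$. The probability of failure is at most

$$C\ln\varepsilon^{-1}\cdot\exp(-2\bar r^{-D/\gamma})=C/\ln\varepsilon^{-1}.$$

For (ii), let $s$ vary over $[s_0,s_1]$. Then $N_{\bar r}$ takes the value $N=2^{\gamma J}$ for at least $c\ln\varepsilon^{-1}$ consecutive integers $J$, say at $s=s_J$. Choose $J$ uniformly among them, and use the prior of Section A.2 with contrast $a_J=c_1LN^{1/2-s_J}$. The constant in (8) is uniform over $[s_0,s_1]$, so $q_\theta\in\mathcal Q_{s_J}(L)$ for small $c_1$.

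By (4), $a_J^2=c_1^2\varepsilon^2N^{1+2\alpha+d/2}\bar r^{-\varkappa}$. For two draws with $J'\le J$, formula (9) therefore gives

$$\lambda\le Cc_1^2(N\bar r)^{-\varkappa}2^{-(J-J')}.$$

If $2^{J-J'}\ge\bar r^{-\varkappa}$, Lemma 2 with resolution 1 gives $E[e^{2W}\mid J,J']\le C$. For the other pairs, Lemma 2 with resolution $\bar r$ gives

$$E[e^{2W}\mid J,J']\le\exp(Cc_1^2\ln\ln\varepsilon^{-1})\le(\ln\varepsilon^{-1})^{1/2}$$

for small $c_1$. These pairs have probability $O(\ln\ln\ln\varepsilon^{-1}/\ln\varepsilon^{-1})$. Hence $Ee^{2W}\le C$, and Lemma 3 gives the result. □

### A.6. *Proof of Corollary* 1

For $f$ supported in the ball, the Radon transform satisfies $\|\mathcal Rf\|\asymp\|f\|_{-D/2}$ [19, Theorem II.5.1]. If a vector $v$ is observed in white noise and $T$ is a linear contraction, then an observation of $Tv$ in white noise of the same level can be simulated: apply $T$ and add independent noise. Radon data therefore produce the model (1) with $\sigma_k=C\langle k\rangle^{D/2}$. This gives the upper bounds.

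For the lower bounds, let $\Theta$ be a diffeomorphism of $\mathbb T^D\times(0,1)$ onto a tubular neighborhood of a torus embedded in the ball. Let $\omega(y)$ be a smooth cutoff, supported in $(0,1)$ and equal to 1 on $[1/8,7/8]$. The map $f\mapsto\tilde f=(\omega f)\circ\Theta^{-1}$, extended by zero, is bounded on every Sobolev space. It sends $f_\theta$ to $a\mathbf 1_{\Theta(G_\theta)}+\tilde q_\theta$, and $\Theta(G_\theta)\in\mathcal G_\gamma(M)$ if $M_0$ is large.

Radon data for $\tilde f_\theta$ can thus be simulated from the model (1) for $f_\theta$ with $\sigma_k=c\langle k\rangle^{D/2}$. Finally, $\Theta$ is bi-Lipschitz on $\mathbb T^D\times[1/8,7/8]$, so pulling back an estimator changes only the constants $A$ and $p$. □

## References

[1] E. Arias-Castro, E. J. Candès and A. Durand. Detection of an anomalous cluster in a network. *Ann. Statist.* **39** (2011) 278–304.

[2] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* **36** (2008) 1726–1757.

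[3] E. Arias-Castro, D. L. Donoho and X. Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* **34** (2006) 326–349.

[4] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* **64** (2018) 4872–4894.

[5] Q. Berger and H. Lacoin. The high-temperature behavior for the directed polymer in dimension 1+2. *Ann. Inst. Henri Poincaré Probab. Stat.* **53** (2017) 430–450.

[6] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* **23** (1973) 69–94.

[7] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* **180** (1982) 225–234.

[8] E. J. Candès and D. L. Donoho. Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.* **30** (2002) 784–842.

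[9] S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* **28** (2018) 2635–2663.

[10] A. Goldenshluger, A. Juditsky, A. Tsybakov and A. Zeevi. Change-point estimation from indirect observations. 1. Minimax complexity. *Ann. Inst. Henri Poincaré Probab. Stat.* **44** (2008) 787–818.

[11] A. Goldenshluger, A. Juditsky, A. Tsybakov and A. Zeevi. Change-point estimation from indirect observations. 2. Adaptation. *Ann. Inst. Henri Poincaré Probab. Stat.* **44** (2008) 819–836.

[12] A. Goldenshluger and A. Zeevi. Recovering convex boundaries from blurred and noisy observations. *Ann. Statist.* **34** (2006) 1375–1394.

[13] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[14] S. Janson. *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[15] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14** (1959), no. 2, 3–86.

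[16] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[17] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** (2000) 1302–1338.

[18] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press, 1989.

[19] F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

[20] N. Ofir, M. Galun, S. Alpert, A. Brandt, B. Nadler and R. Basri. On detection of faint edges in noisy images. *IEEE Trans. Pattern Anal. Mach. Intell.* **42** (2020) 894–908.

[21] V. G. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** (1996) 2477–2498.
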